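\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}

\title{From conditional uncorrelation to independence\\ by a maximum argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Tar{\l}owski's theorem that real random variables are independent exactly when they are uncorrelated conditionally on every product of intervals. The proof consists of two applications of one inequality, which is obtained by looking at a maximum point of a continuous function of one variable. It covers arbitrary distributions, bounded and half-bounded intervals, and any finite number of variables. It uses neither Radon--Nikodym derivatives nor the characterization of a distribution by its truncated means. It also yields a quantitative form of the theorem with a sharp constant.
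\end{abstract}

\section{Introduction}\label{S1}

A single covariance says little about the dependence between two random variables $X$ and $Y$. The family of their conditional covariances says much more: $X$ and $Y$ are independent as soon as
\begin{equation}\label{unc}
E[XY|U]=E[X|U]\cdot E[Y|U]
\end{equation}
for all events $U=\{X\in A,\,Y\in B\}$ of positive probability, with $A$ and $B$ bounded intervals. Jaworski, Jelito and Pitera \cite{JJP} proved this for vectors with a sufficiently regular, fully supported density, by differentiating a fourfold integral with respect to the endpoints of $A$ and $B$. Tar{\l}owski \cite{T}, who traces the question to Problem 6327 in \cite{AP}, proved it for all distributions. He also showed that half-lines may serve as $A$ and $B$ when the variables are integrable, and he obtained the version for $n$ variables in the same generality. Conditional covariances on half-lines have been studied in reliability theory as covariances of residual lives \cite{NAS}; for statistical applications of conditional correlation see \cite{JJP,PJPW}.

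The argument of \cite{T} is the only proof of the general statement that we know of. It rests on the theorem, quoted from \cite{NRZ}, that a distribution on the line is determined by its truncated means. That theorem is first extended to two measures which are not known to vanish on the same intervals. A lemma on Radon--Nikodym derivatives then allows it to be applied to a measure weighted by $Y$. The weight has to be positive, so the proof passes through four cases: $Y$ positive, $Y$ bounded below, integrable variables, and arbitrary variables. For $n$ variables this scheme is run again inside an induction.

Here all of this is replaced by Lemma \ref{L}. Roughly speaking, the lemma says that if $W$ is correlated with some $(X-s)^+$, then $W$ is correlated with $X$ itself on the event $\{X\ge r\}$, where $r$ maximizes $|\cov((X-r)^+,W)|$. Using it once for each variable, we see that \eqref{unc} makes $(X-s)^+$ and $(Y-t)^+$ uncorrelated for all $s,t$, and this is independence. No distribution has to be reconstructed, and signs, atoms and gaps in the support need no separate treatment. The only analytic tools are dominated convergence and the extreme value theorem.

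The characterizations proved below are due to \cite{T}, apart from a weaker moment assumption in Theorem \ref{T2}. From that paper we also keep the plan of treating one variable at a time and of exhausting the space by rectangles. The stop-loss transform $r\mapsto E[(X-r)^+]$ and the formula for its derivative are classical, see e.g.\ \cite{MS}. Our contribution is the choice of the conditioning set by maximization, together with the inequality that it gives.

Section \ref{S2} fixes the notation and Section \ref{S3} contains the lemma. The two main theorems are proved in Section \ref{S4}. Section \ref{S5}, which is not needed for these proofs, records the quantitative form and treats local uncorrelation.

\section{Preliminaries}\label{S2}

All random variables are real-valued and live on a probability space $(\Omega,\Sigma,\PP)$. The symbol $\KK$ stands for either of the families
$$\{[a,b]\colon a<b\}\qquad\mbox{and}\qquad\{[a,\infty)\colon a\in\R\}.$$
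Given random variables $X_1,\dots,X_n$, a \emph{box} is an event
$$U=\{X_1\in A_1,\dots,X_n\in A_n\}\quad\mbox{with } A_1,\dots,A_n\in\KK\mbox{ and }\PP[U]>0.$$
For both families, $\Omega$ is the union of an increasing sequence of boxes. We write $\cov_U$ for the covariance under $\PP[\,\cdot\,|U]$, and we call $Z$ \emph{integrable on} $U$ if $E[|Z|1_U]<\infty$.

Let $x^+=\max(x,0)$. For all real $x$ and $s$,
\begin{equation}\label{ramp}
\lim_{h\to0^+}\frac{(x-s+h)^+-(x-s)^+}{h}=1_{\{x\ge s\}},
\end{equation}
and the quotients lie in $[0,1]$. Finally, recall that $X_1,\dots,X_n$ are mutually independent if and only if $\PP[X_1\ge t_1,\dots,X_n\ge t_n]=\prod_k\PP[X_k\ge t_k]$ for all real $t_1,\dots,t_n$.

\section{Auxiliary result}\label{S3}

\begin{lemma}\label{L}
Let $U$ be a box, let $X$ be one of the variables $X_1,\dots,X_n$, and let $W$ be a random variable such that $X$, $W$ and $XW$ are integrable on $U$. For every $s\in\R$ there is a box of the form $V=U\cap\{X\ge r\}$ such that
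$$\PP[U]\,\big|\cov_U\big((X-s)^+,W\big)\big|\ \le\ \PP[V]\,\big|\cov_V(X,W)\big|.$$
\end{lemma}

\begin{proof}
Let $A$ be the interval to which $U$ confines $X$, and let $a=\min A$. If the left-hand side is zero, take $r=a$. Otherwise, after subtracting a constant from $W$ and possibly changing its sign, we may assume that $E[W1_U]=0$ and that the function
$$u(r):=E[(X-r)^+W1_U]=\PP[U]\cov_U\big((X-r)^+,W\big),\qquad r\in\R,$$
satisfies $u(s)>0$. By dominated convergence, $u$ is continuous and tends to $0$ at $+\infty$. It is constant on $(-\infty,a]$, because $E[W1_U]=0$. Hence $u$ attains its maximum over $\R$ at some $r\ge a$.

Put $V=U\cap\{X\ge r\}$. Since $u(r)>0$, the event $U\cap\{X>r\}$ has positive probability, so $A\cap[r,\infty)\in\KK$ and $V$ is a box. By \eqref{ramp}, dominated convergence and the choice of $r$,
$$E[W1_V]=\lim_{h\to0^+}\frac{u(r-h)-u(r)}{h}\le0.$$
As $\cov_V(X,W)=\cov_V(X-r,W)$ and $X-r\ge0$ on $V$, we conclude that
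\[
\PP[V]\cov_V(X,W)=u(r)-E[X-r|V]\cdot E[W1_V]\ \ge\ u(r)\ \ge\ u(s).\qedhere
\]
\end{proof}

\section{Main results}\label{S4}

\begin{theorem}\label{T1}
Let $X$ and $Y$ be random variables. If $\KK$ is the family of half-lines, assume that $E|X|<\infty$ and $E|Y|<\infty$; for bounded intervals nothing is assumed. Then $X$ and $Y$ are independent if and only if \eqref{unc} holds for every box $U=\{X\in A,\,Y\in B\}$.
\end{theorem}

No assumption on $XY$ is needed. On a box with left endpoints $a$ and $b$ we have $XY\ge bX+aY-ab$, so $E[XY|U]$ always exists in $(-\infty,+\infty]$.

\begin{proof}
Independent variables remain independent under conditioning on a box, and \eqref{unc} follows.

Conversely, assume \eqref{unc} for all boxes, and fix a box $U$. The variables $X$ and $Y$ are integrable on $U$, and by \eqref{unc} so is $XY$. Given $s,t\in\R$, apply Lemma \ref{L} to $X$ with $W=(Y-t)^+$, and then, on the resulting box, to $Y$ with $W=X$. This gives boxes $U\supset V\supset V'$ such that
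\begin{equation}\label{chain}
\begin{aligned}
\PP[U]\,\big|\cov_U\big((X-s)^+,(Y-t)^+\big)\big|
&\le\PP[V]\,\big|\cov_V\big(X,(Y-t)^+\big)\big|\\
&\le\PP[V']\,\big|\cov_{V'}(X,Y)\big|.
\end{aligned}
\end{equation}
The last term is zero, so $\cov_U((X-s)^+,(Y-t)^+)=0$ for all $s,t$. Take the difference quotients \eqref{ramp} in both arguments. By bilinearity and bounded convergence,
\begin{equation}\label{ind}
\cov_U\big(1_{\{X\ge s\}},1_{\{Y\ge t\}}\big)=0,\qquad s,t\in\R.
\end{equation}
Letting $U$ increase to $\Omega$, we obtain $\PP[X\ge s,Y\ge t]=\PP[X\ge s]\,\PP[Y\ge t]$.
\end{proof}

We turn to $n$ variables. If $X_1,\dots,X_n$ have finite variances given a box $U$, let $\Sigma_U$ be their correlation matrix under $\PP[\,\cdot\,|U]$. As in \cite{T}, the $(i,j)$ entry is taken to be $\delta_{ij}$ when $X_i$ or $X_j$ has conditional variance zero. Thus $\Sigma_U=I_n$ means precisely that $\cov_U(X_i,X_j)=0$ for all $i\ne j$.

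\begin{theorem}\label{T2}
Let $X_1,\dots,X_n$ be random variables, assumed integrable if $\KK$ is the family of half-lines. They are mutually independent if and only if
$$\cov_U(X_i,X_j)=0\quad\mbox{for every box $U$ and all } i\ne j.$$
In particular, for bounded intervals, and for half-lines when the variables are square-integrable, mutual independence holds if and only if $\Sigma_U=I_n$ for every box $U$.
\end{theorem}

\begin{proof}
Necessity follows as before. For sufficiency, fix $t_1,\dots,t_n\in\R$. For $J\subset\{1,\dots,n\}$ put $F_J=\bigcap_{k\in J}\{X_k\ge t_k\}$, with $F_\varnothing=\Omega$, and $p(J)=\PP[F_J]$. We show by induction on the size of $I$ that $p(I)=\prod_{k\in I}\PP[X_k\ge t_k]$.

This is trivial for $|I|\le1$, so let $I=J\cup\{i,j\}$ with distinct $i,j\notin J$. If $p(J)=0$, then $p(I)=0$, and the product vanishes by the induction hypothesis. If $p(J)>0$, then $F_J$ is an increasing union of boxes. Lemma \ref{L} holds for every $n$, so the derivation of \eqref{ind} applies word for word to the pair $X_i,X_j$ on each of these boxes. In the limit, $\{X_i\ge t_i\}$ and $\{X_j\ge t_j\}$ are independent given $F_J$. Together with the induction hypothesis this gives
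\[
p(I)=\frac{p(J\cup\{i\})\,p(J\cup\{j\})}{p(J)}=\prod_{k\in I}\PP[X_k\ge t_k].\qedhere
\]
\end{proof}

\section{Discussion and examples}\label{S5}

By Theorem \ref{T1}, any dependence produces a nonzero covariance on some box. The proof also bounds this covariance from below, since \eqref{chain} requires only integrability.

\begin{corollary}\label{C}
If $X$, $Y$ and $XY$ are integrable, then for either family $\KK$,
$$\sup_{s,t\in\R}\big|\cov\big((X-s)^+,(Y-t)^+\big)\big|\ \le\ \sup_{V\text{ a box}}\PP[V]\,\big|\cov_V(X,Y)\big|.$$
\end{corollary}

\begin{proof}
Bound the last term of \eqref{chain} by the supremum, let $U$ increase to $\Omega$, and use dominated convergence.
\end{proof}

\begin{example}[Sharpness]
Let $X$ and $Y$ be dependent variables with values in $\{0,1\}$. On every box other than $\Omega$ one of them is constant, so the right-hand side in Corollary \ref{C} equals $|\cov(X,Y)|>0$. The left-hand side reaches this value at $s=t=0$. Hence the constant $1$ in the inequality cannot be lowered.
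\end{example}

\begin{example}[Uncorrelated normal variables]
Consider the standard example, also used in \cite{JJP,T}, in which $X$ is standard normal and $Y=ZX$ for an independent symmetric sign $Z$. Here $\cov(X,Y)=0$, but $\cov(X^+,Y^+)=\frac14-\frac1{2\pi}$. The box $V=\{X\ge0,Y\ge0\}$ meets this lower bound, as $\PP[V]=\frac14$ and $\cov_V(X,Y)=1-\frac2\pi$.
\end{example}

Lemma \ref{L} only ever shrinks a box. For this reason the local characterization from \cite{T} also follows, by gluing small rectangles as suggested for densities in \cite{JJP}. From now on $\KK$ is the family of bounded intervals.

\begin{theorem}\label{T3}
Suppose that the law $\mu$ of $(X,Y)$ has support $I\times J$, where $I$ and $J$ are intervals. If for some $\eps>0$ equation \eqref{unc} holds on all boxes with sides of length at most $\eps$, then $X$ and $Y$ are independent.
\end{theorem}

\begin{proof}
We may assume that neither $I$ nor $J$ is a point. Then every rectangle $A\times B\subset I\times J$ with $A,B\in\KK$ has positive measure. Call it \emph{good} if $X$ and $Y$ are independent given $\{X\in A,Y\in B\}$. Equivalently, there is a probability measure $\nu$ on $B$ with
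$$\mu(C\times D)=\mu(C\times B)\,\nu(D)\quad\mbox{for all Borel } C\subset A,\ D\subset B.$$
The derivation of \eqref{ind} shows that rectangles with sides at most $\eps$ are good.

Suppose that $A\times B$ and $A'\times B$ are good and $A\cap A'\in\KK$. Taking $C=A\cap A'$ shows that they have the same $\nu$, so $(A\cup A')\times B$ is good by additivity. The same holds with the coordinates exchanged. Gluing finitely many overlapping rectangles, first horizontally and then vertically, we find that all the rectangles under consideration are good. It remains to let them increase to $I\times J$.
\end{proof}

\end{document}
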